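# Prices and Balanced Lotteries: Near Optimal Jointly-DP Resource Allocation without Convexity, in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of $m$ resources to $n$ agents under $(\varepsilon,\delta)$-joint differential privacy (JDP), where goods may be indivisible and preferences are arbitrary. Existing general algorithms return fractional solutions, and drawing from these independently loses $\Omega(\sqrt n)$ in welfare. We give an algorithm that returns an actual allocation and whose loss does not depend on $n$. For every set of possible consumption vectors and every set of shadow prices, we identify a Gaussian width $\Gamma$ such that, for $\varepsilon\le1$, small $\delta$ and large $n$, the minimax loss lies between $\Omega\big(\Gamma/(\varepsilon\ln^{7/2}(2m))\big)$ and $\mathcal O\big(\Gamma\sqrt{\ln(1/\delta)}/\varepsilon\big)$. The lower bound holds already for linear programs.

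The main tool is a jointly private Shapley–Folkman theorem. Arbitrary lotteries can be realized under JDP, with exact marginals, so that the error in total consumption is $\mathcal O(\sqrt{\ln(1/\delta)/\varepsilon+\ln m})$-subgaussian. The dependence on $\varepsilon$ and $\delta$ is optimal, while any rounding based on the Billboard Lemma has error $\Omega(1/\varepsilon)$. It follows that, under strong privacy, indivisibility costs only a lower-order term.

## 1 Introduction

In a resource allocation problem, agent $i$ holds private data $z_i=(u_i,a_i,\mathcal X_i)$: a set of options $\mathcal X_i$, a utility $u_i:\mathcal X_i\to\mathbb R$, and a consumption function $a_i:\mathcal X_i\to\mathcal K\subset\mathbb R^m$. Write $\mathsf F(x)=\sum_iu_i(x_i)$ and $a(x)=\sum_ia_i(x_i)$. Given a public supply $B$, the planner solves

$$\max_{x_i\in\mathcal X_i}\ \mathsf W(x):=\mathsf F(x)-h\big(a(x)-B\big),\qquad h(y):=\max_{p\in\mathcal P}\langle p,y\rangle. \tag{1}$$

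The public set $\mathcal P$ of shadow prices determines the cost of exceeding the supply.

Joint differential privacy [KPRU14] requires that the options given to all other agents reveal little about $z_i$. For convex problems it can be achieved by posting noisy prices and averaging each agent's responses [HHRW16, HZ18]. Chen and Chua [CC24] show that the resulting loss can be independent of $n$, and that it improves when the price update suits the geometry of the dual space.

An average of schedules, however, is not a schedule. In the workforce experiment of [CC24], the fractional output is read as a list of probabilities, and drawing from these forfeits the guarantee. For example, let $n$ identical agents value one unit of a good at $1/2$, with $B=n/2$ and $\mathcal P=[0,1]$. They receive identical lotteries, and independent draws lose $\frac12\mathbb E|a(x)-B|=\Omega(\sqrt n)$. Without privacy, the Shapley–Folkman lemma removes this loss by coordinating the draws [Sta69, AE76]. But coordination makes one agent's outcome compensate for another's, which is the kind of dependence that JDP restricts.

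The convex case is also incomplete. The lower bound of [CC24] requires $\varepsilon\ge1$ and an always feasible output, and the bounds of [HZ18, CC24] concern particular sets $\mathcal K$ and $\mathcal P$. This leaves three questions.

1. Can the loss be independent of $n$ without convexity?
2. Which property of $(\mathcal K,\mathcal P)$ determines the minimax loss for $\varepsilon\le 1$?
3. How much does indivisibility add to the cost of privacy?

**Our contributions** First, we give an algorithm for problem (1) with no convexity assumption and loss $\mathcal O(\Gamma\sqrt{\ln(1/\delta)}/\varepsilon)$ for $\delta\le1/m$, where $\Gamma$ is defined in (2) (Theorem 3.1). If agents may be left unserved, hard constraints can be met with probability one (Corollary 3.5). Second, we prove that $\Gamma/\varepsilon$ is the minimax loss, up to logarithmic factors, for every pair $(\mathcal K,\mathcal P)$ (Theorem 4.1). Third, we show that jointly private rounding has optimal error of order $\varepsilon^{-1/2}$, which the billboard method cannot attain (Theorems 3.3 and 4.3). Hence any fractional JDP algorithm can be made integral at a vanishing relative cost (Corollary 4.2).

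Table 1: Guarantees under $(\varepsilon,\delta)$-JDP.

| | options | geometry | added error for indivisible goods | lower bound |
|---|---|---|---|---|
| [HZ18] | packing LP | box $\mathcal K$, $\ell_1$ prices | order $\sqrt n$, by independent draws | on supply, for this geometry |
| [CC24] | convex | box $\mathcal K$, $\ell_1$ or $\ell_2$ prices | order $\sqrt n$, by independent draws | $\varepsilon\ge1$, feasible outputs |
| This work | arbitrary | arbitrary | independent of $n$, order $\varepsilon^{-1/2}$ | every geometry, $\varepsilon\le1$, all outputs |

**Our interpretation of algorithm performance** With $\mathcal P=[0,\lambda]^m$, the penalty in (1) is $\lambda$ times the total violation. This is the criterion proposed in [CC24], in which shortfalls are bought from an outside supplier. With $\mathcal P=\{p\ge0:\|p\|_1\le\lambda\}$, the penalty is $\lambda$ times the largest violation. A symmetric $\mathcal P$ measures the deviation from $B$ in an arbitrary norm. Our upper and lower bounds use the same criterion.

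**Related work** The billboard method comes from [HHR+14], which allocates indivisible goods under gross substitutes with a loss that grows with $n$. Online variants appear in [HZ18, YZMR26]. A separation between JDP and billboard algorithms is known in multitask learning [ABS+24].

Our rounding draws on subgaussian vector balancing [Ban98, BDGL19]. Its sign rule is what the Gram–Schmidt Walk design [HSSZ24] does as long as only the pivot reaches the boundary, and it resembles the walk of [ALS21]. Our contribution there is the joint privacy analysis. The repeated halving is in the spirit of [LSV86]. Dupré la Tour [Dup26] gives a pure-DP discrepancy algorithm. It protects a single matrix entry, its error grows with the number of vectors, and it may take exponential time.

Our price update uses Gaussian smoothing as in [ALST14]. The lower bound combines volume and discrepancy arguments from query release [HT10, MN12, NTZ13], the idea of reading private data from the leftover supply [HHR+14, HZ18], and a theorem of [DNTT18].

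## 2 Preliminaries

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm with unit ball $\mathbb B$, and $g$ is a standard Gaussian vector. The sets $\mathcal K,\mathcal P\subset\mathbb R^m$ are convex bodies, and $B\in n\mathcal K$. Each $\mathcal X_i$ is nonempty and compact, for example finite, and $u_i,a_i$ are continuous.

**Definition 2.1** (JDP, [KPRU14]). Two laws $\nu,\nu'$ are *$(\varepsilon,\delta)$-close* if $\nu(E)\le e^\varepsilon\nu'(E)+\delta$ for all events $E$, and likewise with $\nu,\nu'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if changing one agent's data gives close output laws. It is $(\varepsilon,\delta)$-JDP if, for every $i$, changing $z_i$ gives close laws for the outputs of the agents other than $i$.

A *billboard algorithm* publishes a DP message and computes each agent's output from this message, her own data and independent coins. Such algorithms are JDP [HHR+14]. Changing agents one at a time gives *group privacy*: if $k$ agents change, the outputs of the rest are $(k\varepsilon,ke^{k\varepsilon}\delta)$-close.

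**Lemma 2.2** (Composition). *Suppose each agent holds a state, initially her data, and stage $j$ updates the states by an $(\varepsilon_j,\delta_j)$-JDP mechanism. Then the whole procedure is $(\sum_j\varepsilon_j,\sum_j\delta_j)$-JDP.*

*Proof.* Fix $i$ and condition on the history of the other agents' states. The law of their next states is a mixture, over the state of $i$, of pairwise $(\varepsilon_j,\delta_j)$-close laws. Any two such mixtures are close. Now apply adaptive composition [DR14, Theorem B.1] to this history. □

A random vector $Z$ is *$\tau$-subgaussian* if $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{\tau^2\|\theta\|^2/2}$ for all $\theta$.

**Lemma 2.3** (Talagrand's comparison, see [Ver18, Section 8.6]). *If $Z$ is $\tau$-subgaussian, then $\mathbb Eh(Z)\le C\tau\,\mathbb Eh(g)$.*

**Lotteries and the dual problem** For distributions $\pi_i$ on $\mathcal X_i$, let $\mathsf F(\pi)$ and $a(\pi)$ be the expected utility and consumption, and put $\mathsf W(\pi)=\mathsf F(\pi)-h(a(\pi)-B)$. Define

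$$\mathsf D(p):=\max_x\{\mathsf F(x)-\langle p,a(x)-B\rangle\},\qquad \mathsf W^*:=\min_{p\in\mathcal P}\mathsf D(p).$$

Weak duality gives $\mathsf W(\pi)\le\mathsf W^*$ for all lotteries, and in particular for all allocations. The *loss* of an algorithm is $\mathsf W^*-\mathbb E\,\mathsf W(\text{output})$. Our upper bounds therefore hold even against the best fractional solution.

**The geometric parameter** Call an invertible matrix $A$ *admissible* if $\mathcal K-\mathcal K\subseteq A\mathbb B$, and set

$$\Gamma=\Gamma(\mathcal K,\mathcal P):=\inf_{A\text{ admissible}}\mathbb E\,h(Ag). \tag{2}$$

## 3 The algorithm and analysis

Fix an admissible $A$, which depends only on public information, and let $w:=\mathbb Eh(Ag)$. Multiplying consumptions and supply by $A^{-1}$, and prices by $A^\top$, leaves (1) unchanged. We work in these coordinates, where $\operatorname{diam}\mathcal K\le1$ and $w=\mathbb Eh(g)$.

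> **Algorithm 1** Prices and Balanced Lotteries
>
> Parameters: $T=n^2$, $\ \sigma^2=8\ln(2/\delta)/\varepsilon^2+2/\varepsilon$, $\ \Phi(S):=\mathbb E\,h(S+\sigma g)$, $\ S^{(0)}=0$.
>
> 1. For $t=1,\dots,T$:
>    - Post the price $p^{(t)}=\nabla\Phi(S^{(t-1)})$.
>    - Each agent picks $x_i^{(t)}\in\arg\max_{x_i\in\mathcal X_i}\{u_i(x_i)-\langle p^{(t)},a_i(x_i)\rangle\}$, breaking ties by a fixed rule.
>    - With $y^{(t)}=a(x^{(t)})-B$ and a fresh Gaussian $g^{(t)}$, set $S^{(t)}=S^{(t-1)}+y^{(t)}/T+\sigma g^{(t)}/\sqrt T$.
> 2. Let $\pi_i$ be uniform on the list $x_i^{(1)},\dots,x_i^{(T)}$.
> 3. Draw $x_i\sim\pi_i$ for all $i$ by Theorem 3.3, with budget $(\varepsilon/2,\delta/2)$. Give $x_i$ to agent $i$.

### 3.1 Performance upper bounds

**Theorem 3.1** (Privacy and welfare). *Algorithm 1 is $(\varepsilon,\delta)$-JDP and outputs $x_i\in\mathcal X_i$. On every instance,*

$$\mathsf W^*-\mathbb E\,\mathsf W(x)\le Cw\left(\frac{\sqrt{\ln(1/\delta)}}{\varepsilon}+\sqrt{\ln m}\right).$$

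*In particular, if $w\le2\Gamma$ and $\delta\le1/m$, the loss is $\mathcal O(\Gamma\sqrt{\ln(1/\delta)}/\varepsilon)$.*

Step 1 is a lazy form of noisy dual mirror descent. Its potential is the penalty $h$, smoothed by the same noise that provides privacy. This one choice serves every $\mathcal P$.

**Lemma 3.2** (Price phase). *Steps 1 and 2 are $(\varepsilon/2,\delta/2)$-JDP, and $\mathsf W^*-\mathbb E\,\mathsf W(\pi)\le3\sigma w$. Moreover, let $R=\max_{p\in\mathcal P}\|p\|$. With probability at least $1-2\beta$,*

$$\mathsf W^*-\mathsf W(\pi)\le3\sigma w+2\sigma R\sqrt{2\ln(1/\beta)}.$$

Table 2: Examples. Here $\Delta_\lambda=\{p\ge0:\|p\|_1\le\lambda\}$.

| $\mathcal K$ is the convex hull of | $\mathcal P$ | $A$ | $\Gamma$ |
|---|---|---|---|
| all bundles | $[0,\lambda]^m$ | $\sqrt m\,I$ | $\mathcal O(\lambda m^{3/2})$ |
| all bundles | $\Delta_\lambda$ | $\sqrt m\,I$ | $\mathcal O(\lambda\sqrt{m\ln 2m})$ |
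| bundles of at most $k$ goods | $\Delta_\lambda$ | $\sqrt{2k}\,I$ | $\mathcal O(\lambda\sqrt{k\ln 2m})$ |
| shifts of consecutive time slots | $\Delta_\lambda$ | dyadic factorization | $\mathcal O(\lambda\ln^{3/2}2m)$ |

### 3.2 Removing convexity by private rounding

**Theorem 3.3** (Jointly private Shapley–Folkman theorem). *Suppose each agent privately holds a lottery $\pi_i$ and a function $a_i$ whose range in $\mathbb R^m$ has diameter at most $1$. There is an $(\varepsilon,\delta)$-JDP algorithm whose output satisfies the following.*

1. *Each $x_i$ has law exactly $\pi_i$.*
2. *The error $a(x)-a(\pi)$ is $C\sqrt{\ln(1/\delta)/\varepsilon+\ln m}$-subgaussian.*

*It uses $\mathcal O(n)$ samples from each lottery and an expected number of arithmetic operations polynomial in $n$ and $m$.*

Each agent represents her lottery by a list and repeatedly discards half of it. Choosing the half is a choice of sign, and the signs are coordinated as follows.

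> **Algorithm 2** Signs for private vectors $v_1,\dots,v_n\in\mathbb B$
>
> Parameters: $L=\ln(20/\delta)$, $\ \tau^2=512\big(L/\varepsilon+\ln(400m)\big)$, $\ H_t=\tau^2I+\sum_{k\ge t}v_kv_k^\top$.
>
> A *trial* runs through $t=1,\dots,n$:
> - Compute $q_t=H_t^{-1}\sum_{k<t}s_kv_k$ and $\mu_t=-\langle v_t,q_t\rangle$.
> - If $|\mu_t|>1/2$, abort. Otherwise draw $s_t\in\{\pm1\}$ with mean $\mu_t$.
>
> Repeat until a trial completes, and give $s_i$ to agent $i$.

**Lemma 3.4** (Private signs). *Algorithm 2 is $(\varepsilon,\delta)$-JDP. Its output $s$ has the same law as $-s$, and $\sum_is_iv_i$ is $2\tau$-subgaussian. Each trial completes with probability at least $19/20$.*

No noise is added, and neither $H_t$ nor $q_t$ is published. The presence of $v_i$ changes the log-likelihood of $s$ by order $1/\tau$, but the leading term is odd in $s_i$. The other agents do not see $s_i$, so this term cancels in their view and only order $1/\tau^2$ remains. This is why $\tau^2$ of order $1/\varepsilon$ suffices.

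### 3.3 Hard constraints

**Corollary 3.5** (Exact feasibility). *Suppose $u_i\in[0,\bar u]$ and $a_i\in[0,b]$, and each agent has an option that consumes nothing. Let $\gamma\in(0,1)$. There is an $(\varepsilon,\delta)$-JDP algorithm that always outputs $x_i\in\mathcal X_i$ with $a(x)\le n\gamma b$. Its expected utility is within*

$$\mathcal O\left(\frac{\bar u\sqrt m\,\ln(m/\delta)}{\gamma\varepsilon}\right)$$

*of that of the best lotteries that meet the constraints in expectation.*

## 4 The lower bound

We return to the original coordinates. A *witness* is an $m\times k$ matrix $U$ with linearly independent columns in $\mathcal K-\mathcal K$. Define

$$Q_U:=\{y\in\mathbb R^k:h(Uy)+h(-Uy)\le1\},\qquad \mathrm{val}(U):=\operatorname{vol}_k(Q_U)^{-1/k}.$$

**Theorem 4.1** (Minimax lower bound). *Let $\delta\le\varepsilon/(25m)$ and $n\ge2m/\varepsilon$. For every witness $U$ there are a supply $B$ and a family of linear instances on which every $(\varepsilon,\delta)$-JDP algorithm has worst-case loss at least $\mathrm{val}(U)/(350\varepsilon)$. Consequently, for all convex bodies $\mathcal K$ and $\mathcal P$,*

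$$\frac{c\,\Gamma}{\varepsilon\ln^{7/2}(2m)}\ \le\ \inf_{\mathcal A\ (\varepsilon,\delta)\text{-JDP}}\ \sup_{B,\,z_1,\dots,z_n}\big\{\mathsf W^*-\mathbb E\,\mathsf W(x^{\mathcal A})\big\}\ \le\ \frac{C\,\Gamma\sqrt{\ln(1/\delta)}}{\varepsilon}.$$

*The lower bound also holds for algorithms that output lotteries.*

The hard instances have no duality gap, so the loss on them is due to privacy alone.

As an example, take $\mathcal K=\mathcal P=[0,1]^m$. Let $k>m/2$ be a power of two with $k\le m$, and let $U$ be a Hadamard matrix of order $k$ padded with zero rows. Then $\operatorname{vol}(Q_U)=2^k/(k!\,k^{k/2})$, so utility loss plus total violation is $\Omega(m^{3/2}/\varepsilon)$. This covers the range $\varepsilon\le1$ left open in [CC24]. The extra factor $\sqrt m$ over their bound $m/(4\varepsilon)$ corresponds to the factor $\|b\|_2$ in their upper bounds.

**Corollary 4.2** (Indivisibility is a lower-order cost). *Assume the conditions of Theorem 4.1, and let $\kappa\in(0,1]$. Any $(\varepsilon,\delta)$-JDP algorithm that outputs lotteries with worst-case loss $r$ yields a $((1+\kappa)\varepsilon,2\delta)$-JDP algorithm that outputs allocations with loss at most*

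$$\Big(1+C\ln^{7/2}(2m)\sqrt{\varepsilon\ln(1/\delta)/\kappa}\Big)\,r .$$

For fixed $m$ and $\kappa$, the factor tends to $1$ as $\varepsilon\ln(1/\delta)\to0$.

Finally, we show that the rounding error is optimal. A *signing algorithm* takes private bits $v_i\in\{0,1\}$ and gives agent $i$ a sign $s_i$. Its error is $Z=\sum_iv_is_i$. Up to a factor of two, this is the special case of Theorem 3.3 with $m=1$ and fair two-point lotteries.

**Theorem 4.3** (Limits of private rounding).

*(a) Let $\delta\le\min\{\varepsilon^2,\delta_0\}$, where $\delta_0>0$ is an absolute constant. Suppose that for every $n$ some $(\varepsilon,\delta)$-JDP signing algorithm has $\tau$-subgaussian error on all inputs. Then $\tau\ge c\sqrt{\ln(1/\delta)/\varepsilon}$.*

*(b) Let $\delta\le\varepsilon\le1/48$ and $n\ge\varepsilon^{-2}$. Every billboard signing algorithm with an $(\varepsilon,\delta)$-DP message has $\mathbb E|Z|\ge1/(96\varepsilon)$ on some input.*

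## 5 Discussion and conclusion

**Limitation of our work.** The two sides of Theorem 4.1 differ by a factor $\sqrt{\ln(1/\delta)}\ln^{7/2}(2m)$. Our algorithms need $\delta>0$ and work offline. We do not know whether the term $\ln m$ in Theorem 3.3 is needed by Algorithm 2, although it is absorbed whenever $\delta\le1/m$.

Up to logarithms, the cost of joint privacy in problem (1) is that of releasing total consumption once with the best Gaussian noise. Convexity plays no role in this rate. Posted prices suffice to find the lotteries, but realizing them with optimal error requires coordination that a billboard cannot provide.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Privacy follows from Lemma 3.2, Theorem 3.3 and Lemma 2.2.

Condition on $\pi$. Exact marginals give $\mathbb E[\mathsf F(x)\mid\pi]=\mathsf F(\pi)$. Since $h$ is subadditive, Lemma 2.3 gives

$$\mathsf W(\pi)-\mathbb E[\mathsf W(x)\mid\pi]\le\mathbb E\big[h(a(x)-a(\pi))\mid\pi\big]\le Cw\sqrt{\ln(1/\delta)/\varepsilon+\ln m}. \tag{3}$$

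Adding the bound $3\sigma w$ of Lemma 3.2 completes the proof. □

### A.2 Proof of Lemma 3.2

**Privacy.** We use the accounting of [CC24]. Given the past, $S^{(t)}$ has sensitivity $1/T$ and noise variance $\sigma^2/T$. By [Mir17], the whole sequence has Rényi divergence of order $\alpha$ at most $\alpha/(2\sigma^2)$ between neighboring datasets. It is therefore $\big(\frac{\alpha}{2\sigma^2}+\frac{\ln(2/\delta)}{\alpha-1},\frac\delta2\big)$-DP. For $\alpha=1+4\ln(2/\delta)/\varepsilon$, both summands equal $\varepsilon/4$. Each $\pi_i$ is a function of this sequence and $z_i$, so Steps 1 and 2 form a billboard algorithm.

**The potential.** The function $\Phi$ is smooth and convex, $\Phi(0)=\sigma w$, and $\Phi\ge h$ by Jensen's inequality. Let $p(y)\in\mathcal P$ attain $h(y)$. Then $\nabla\Phi(S)=\mathbb E\,p(S+\sigma g)\in\mathcal P$. Differentiating the Gaussian density gives

$$\operatorname{tr}\nabla^2\Phi(S)=\sigma^{-1}\,\mathbb E\langle p(S+\sigma g),g\rangle\le w/\sigma .$$

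The Hessian is positive semidefinite, so $\nabla^2\Phi\preceq(w/\sigma)I$.

**Welfare.** Write $\mathbb E_t$ for expectation over $g^{(t)}$, and let $S'=S^{(t-1)}+y^{(t)}/T$. Since $B\in n\mathcal K$, we have $\|y^{(t)}\|\le n$. Sublinearity of $h$ and the Hessian bound give

$$\begin{aligned}\mathbb E_t\Phi(S^{(t)})&=\mathbb E\,h\big(S'+\sigma\sqrt{1+1/T}\,g\big)\le\Phi(S')+\frac{\sigma w}{2T}\\&\le\Phi(S^{(t-1)})+\frac{\langle p^{(t)},y^{(t)}\rangle}{T}+\frac{wn^2}{2\sigma T^2}+\frac{\sigma w}{2T}.\end{aligned}$$

As $T=n^2$ and $\sigma\ge1$, the last two terms total at most $\sigma w/T$. Let $M=\sum_t\big(\Phi(S^{(t)})-\mathbb E_t\Phi(S^{(t)})\big)$. Summing over $t$,

$$h(S^{(T)})\le\Phi(S^{(T)})\le2\sigma w+\frac1T\sum_t\langle p^{(t)},y^{(t)}\rangle+M .$$

We have $a(\pi)-B=S^{(T)}-\sigma G$, where $G=T^{-1/2}\sum_tg^{(t)}$ is standard Gaussian. Also $\mathsf F(x^{(t)})-\langle p^{(t)},y^{(t)}\rangle=\mathsf D(p^{(t)})\ge\mathsf W^*$. Hence

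$$\mathsf W^*-\mathsf W(\pi)\le2\sigma w+\sigma h(-G)+M,$$

and the right side has mean $3\sigma w$.

Both $h$ and $\Phi$ are $R$-Lipschitz. By Gaussian concentration, $\sigma h(-G)-\sigma w$ is $\sigma R$-subgaussian. Each increment of $M$ is conditionally $(\sigma R/\sqrt T)$-subgaussian, so $M$ is $\sigma R$-subgaussian. A union bound gives the tail estimate. □

*Remark.* The gradient may be replaced by the average of $T$ independent samples of $p(S^{(t-1)}+\sigma g)$. This average lies in $\mathcal P$, does not affect privacy, and adds at most $n\operatorname{diam}(\mathcal P)/\sqrt T\le\sqrt{2\pi}\,w$ to the expected loss. Given $A$, the algorithm thus needs only polynomially many best responses and linear optimizations over $\mathcal P$.

### A.3 Proof of Theorem 3.3

Let $2^J$ be the least power of two that is at least $\max\{n,2\}$. Each agent draws a list of $2^J$ independent samples from $\pi_i$. Her *list mean* is the average of $a_i$ over the list. By Hoeffding's lemma, the sum of the list means minus $a(\pi)$ is $\frac12$-subgaussian.

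For $j=J,\dots,1$, each list has length $2^j$ and is halved as follows. Agent $i$ groups its entries into $2^{j-1}$ ordered pairs. Let $f_k$ be the consumption of the first entry of pair $k$ minus that of the second. She orders the pairs internally, one after another, so that $\langle f_k,f_1+\dots+f_{k-1}\rangle\le0$. Then $\|\sum_kf_k\|^2\le2^{j-1}$, and so

$$v_i:=2^{-j/2}\sum_kf_k\in\mathbb B .$$

Run Algorithm 2 on these vectors with $\varepsilon_j=2^{-j/2}\varepsilon/3$ and $\delta_j=2^{-j}\delta$, and let $\tau_j$ be its parameter. Agent $i$ keeps the first entries if $s_i=1$ and the second entries otherwise. Her list mean moves by exactly $2^{-j/2}s_iv_i$. The entry left at the end is $x_i$.

**Privacy.** We have $\sum_j\varepsilon_j\le\varepsilon$ and $\sum_j\delta_j\le\delta$. All steps other than Algorithm 2 use only the agent's own state. Lemmas 3.4 and 2.2 apply.

**Marginals.** Given the past, each $s_i$ is uniform. So the empirical distribution of agent $i$'s list is a martingale. Its initial mean is $\pi_i$, and hence $x_i\sim\pi_i$.

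**Error.** Given the past, level $j$ contributes a $2^{1-j/2}\tau_j$-subgaussian vector. The total error is therefore subgaussian with squared parameter

$$\frac14+4\sum_j2^{-j}\tau_j^2\le C\sum_{j\ge1}\left(\frac{2^{-j/2}(j+\ln(1/\delta))}{\varepsilon}+2^{-j}\ln(400m)\right)\le C'\left(\frac{\ln(1/\delta)}\varepsilon+\ln m\right).$$

With rank-one updates of $H_t^{-1}$, a trial takes $\mathcal O(nm^2)$ operations, which gives the running time. □

### A.4 Proof of Lemma 3.4

Put $\eta=\tau^{-2}$ and $\rho=\sqrt{\eta L}$. Then $\eta\le\rho^2\le\varepsilon/512$. Extend the definitions of $H_t$ and $q_t$ to $t=n+1$, so that $H_{n+1}=\tau^2I$.

**Step 1: $q_t$ is a martingale.** Let $d_t=H_{t+1}^{-1}v_t$. We have

$$H_{t+1}q_{t+1}=H_tq_t+s_tv_t=H_{t+1}q_t+(s_t-\mu_t)v_t,$$

so $q_{t+1}=q_t+(s_t-\mu_t)d_t$. If the trial aborts, freeze $q$ from that step on.

The Sherman–Morrison formula gives

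$$H_{t+1}^{-1}-H_t^{-1}=\frac{d_td_t^\top}{1+\langle v_t,d_t\rangle},\qquad H_t^{-1}v_t=\frac{d_t}{1+\langle v_t,d_t\rangle},$$

where $0\le\langle v_t,d_t\rangle\le1$. Telescoping,

$$\sum_{k<t}d_kd_k^\top\preceq2H_t^{-1},\qquad\sum_{t\le n}(H_t^{-1}v_t)(H_t^{-1}v_t)^\top\preceq\eta I. \tag{4}$$

Given the past, $s_t-\mu_t$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma and Doob's inequality yield

$$\mathbb Ee^{\langle\theta,q_t\rangle}\le e^{\theta^\top H_t^{-1}\theta},\qquad \Pr\Big[\max_{k\le t}|\langle\theta,q_k\rangle|>x\Big]\le2\exp\Big(-\frac{x^2}{4\theta^\top H_t^{-1}\theta}\Big). \tag{5}$$

**Step 2: the means stay small.** Let $\ell_t=v_t^\top H_t^{-1}v_t\le\eta$. Taking traces in the second inequality of (4) gives $\sum_t\ell_t^2\le m\eta$. The function $\ell^{-2}e^{-1/(256\ell)}$ is increasing on $(0,1/512]$. Apply (5) with $\theta=v_t$ and $x=1/8$, omitting zero vectors. The probability that the trial reaches a step with $|\mu_t|>1/8$ is at most

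$$\sum_t2e^{-1/(256\ell_t)}\le2\tau^4e^{-\tau^2/256}\sum_t\ell_t^2\le2m\tau^2e^{-\tau^2/256}\le400m\,e^{-\tau^2/512}\le e^{-L}. \tag{6}$$

In particular, a trial aborts with probability at most $e^{-L}\le1/20$.

**Step 3: accuracy.** Negating $s$ negates every $\mu_t$, so the output law is symmetric. On a completed trial, $Z:=\sum_ts_tv_t=\tau^2q_{n+1}$. Conditioning on completion at most doubles the mean of the nonnegative variable $\cosh\langle\theta,\tau^2q_{n+1}\rangle-1$. By (5),

$$\mathbb Ee^{\langle\theta,Z\rangle}=\mathbb E\cosh\langle\theta,Z\rangle\le1+2\big(e^{\tau^2\|\theta\|^2}-1\big)\le e^{2\tau^2\|\theta\|^2}.$$

**Step 4: the effect of one vector.** Fix $i$. We compare the input with $v_i=0$ to the input with $v_i=v\in\mathbb B$. Plain symbols refer to the first input and tildes to the second. Regard $q_t,\mu_t,\tilde q_t,\tilde\mu_t$ as functions of the sign sequence. Define

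$$c_t=v_t^\top H_t^{-1}v\quad(t\ne i),\qquad y_t=\langle v,\tilde q_t\rangle\quad(t\le i).$$

Then $|c_t|\le\eta$, and $\sum_tc_t^2\le\eta$ by (4).

For $t\le i$ we have $H_tq_t=(H_t+vv^\top)\tilde q_t$. Thus $q_t=\tilde q_t+y_tH_t^{-1}v$, which also shows $|y_t|\le|\langle v,q_t\rangle|$. For $t>i$ we have $\tilde q_t=q_t+s_iH_t^{-1}v$. Therefore

$$\tilde\mu_t=\mu_t+c_ty_t\ \ (t<i),\qquad\tilde\mu_i=-y_i,\quad \mu_i=0,\qquad\tilde\mu_t=\mu_t-s_ic_t\ \ (t>i). \tag{7}$$

For $t\neq i$ with $|\mu_t|<1$, let $\xi_t=(s_t-\mu_t)/(1-\mu_t^2)$. Then

$$\frac{1+s_t\tilde\mu_t}{1+s_t\mu_t}=1+(\tilde\mu_t-\mu_t)\xi_t. \tag{8}$$

Put $X=\sum_{t<i}c_ty_t\xi_t$ and $Y=\sum_{t>i}c_t\xi_t$. None of $\mu_t,y_t,X,Y$ depends on $s_i$. Let $\mathcal G$ be the set of $s_{-i}$ for which

$$\max_t|\mu_t|\le\tfrac14,\qquad\max_{t\le i}|y_t|\le2\rho,\qquad|X|\le4\rho^2,\qquad|Y|\le2\rho .$$

**Step 5: under either input, a trial completes with $s_{-i}\in\mathcal G$ with probability at least $1-7e^{-L}$.** Apply (6), and (5) with $\theta=v$ and $x=2\rho$, to the input in use. Outside probability $3e^{-L}$, the trial completes, its own means are at most $1/8$ in absolute value, and $|y_t|\le2\rho$ for all $t\le i$. By (7), the first two conditions then hold.

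For the other two, retain in $X$ and $Y$ only those steps at which a sign is drawn, $|\mu_t|\le1/4$, and, if $t<i$, $|y_t|\le2\rho$. Whether a step is retained is determined by earlier signs. On the event above, every step is retained.

At a retained step, $\xi_t$ ranges over an interval of length at most $32/15$. Its conditional mean is $0$ under the first input and $(\tilde\mu_t-\mu_t)/(1-\mu_t^2)$ under the second, so it is at most $\frac{16}{15}|c_t|$ in absolute value. By the Azuma–Hoeffding inequality, outside probability $2e^{-L}$ the retained part of $Y$ has absolute value at most

$$\tfrac{16}{15}\big(\sqrt{2\eta L}+\eta\big)\le2\rho .$$

Each retained term of $X$ has an extra predictable factor of size at most $2\rho$. The same argument bounds the retained part of $X$ by $4\rho^2$ outside probability $2e^{-L}$.

**Step 6: the first-order term cancels.** Let $P(s)$ and $\tilde P(s)$ be the probabilities that a trial completes with result $s$. Fix $s_{-i}\in\mathcal G$. By (7), neither trial aborts along $s$, for either value of $s_i$.

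We have $|\xi_t|\le4/3$, and $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. So (7) and (8) give

$$\frac{\tilde P(s)}{P(s)}=(1-s_iy_i)\exp\big(X-s_iY-r(s)\big),\qquad0\le r(s)\le2\eta .$$

The denominator does not depend on $s_i$. Summing over $s_i$, we obtain, for some $r\in[0,2\eta]$,

$$\frac{\tilde P(s_{-i})}{P(s_{-i})}=e^{X-r}\,\cosh Y\,\big(1+y_i\tanh Y\big).$$

Here $0\le\ln\cosh Y\le2\rho^2$ and $|y_i\tanh Y|\le4\rho^2\le1/128$. The logarithm of the ratio is therefore at most $(4+2+2+5)\rho^2\le\varepsilon/2$ in absolute value.

**Step 7: privacy.** Let $E$ be a set of values of $s_{-i}$. The algorithm returns the first trial whenever it completes. By Steps 5 and 6,

$$\Pr_{v_i=v}[E]\le\tilde P(E\cap\mathcal G)+7e^{-L}\le e^{\varepsilon/2}\Pr_{v_i=0}[E]+7e^{-L},$$

and the same holds with the inputs exchanged. Passing from $v$ to $0$ to any $v'$ gives closeness with parameters $\varepsilon$ and $7(1+e^{1/2})e^{-L}\le\delta$. □

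### A.5 Proof of Corollary 3.5

Rescale the resources so that $b=\mathbf 1$. Let $\Lambda=2\bar u/\gamma$ and $\Delta=C_1\sqrt m\ln(m/\delta)/\varepsilon$, with $C_1$ a large constant. If $\Delta>n\gamma/2$, give everyone the empty option. This loses at most $n\bar u\le\Lambda\Delta$.

Otherwise, let $V(t)$ be the optimal utility of lotteries with $a(\pi)\le t\mathbf 1$. The function $V$ is concave and nondecreasing on $[0,\infty)$, with values in $[0,n\bar u]$. It is therefore $\Lambda$-Lipschitz on $[n\gamma/2,\infty)$.

Run Algorithm 1 with budget $(\varepsilon,\delta/2)$, supply $(n\gamma-\Delta)\mathbf 1$, price set $\{p\ge0:\|p\|_1\le2\Lambda\}$ and $A=\sqrt mI$. Repeat until the output satisfies $a(x)\le n\gamma\mathbf 1$.

**One run rarely fails.** Let $\nu\ge0$ be the largest amount by which $a(\pi)$ exceeds the reduced supply. Then

$$\mathsf W(\pi)\le V(n\gamma-\Delta+\nu)-2\Lambda\nu\le V(n\gamma-\Delta)-\Lambda\nu\le\mathsf W^*-\Lambda\nu .$$

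In Lemma 3.2 we have $R=2\Lambda\sqrt m$ and $w\le2\Lambda\sqrt{2m\ln(2m)}$. Hence $\nu\le\Delta/2$ outside probability $\delta/16$. By Theorem 3.3 and a union bound, rounding adds at most $\Delta/2$ to every coordinate, outside probability $\delta/16$. So a run fails with probability at most $\delta/8$.

**Privacy.** Repetition changes the output law by at most $\delta/8$ in total variation, and $\delta/2+(1+e)\delta/8\le\delta$.

**Utility.** In one run, $\mathsf W^*-\mathsf W(x)$ is nonnegative, and its mean is at most $\Lambda\Delta$ by Theorem 3.1. Conditioning on success at most doubles this mean. Since $\mathsf F\ge\mathsf W$ and $\mathsf W^*\ge V(n\gamma)-\Lambda\Delta$, the expected utility is at least $V(n\gamma)-3\Lambda\Delta$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We use two results from convex geometry.

**Fact B.1** ([DNTT18]). *Let $\mathcal C\subset\mathbb R^m$ be a symmetric convex body and let $\|\cdot\|_*$ be a norm. Then*

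$$\inf_{A:\ \mathcal C\subseteq A\mathbb B}\mathbb E\|Ag\|_*\le C\ln^{7/2}(2m)\,\sup_U\ \operatorname{vol}_k\{y:\|Uy\|_*\le1\}^{-1/k},$$

*where $U$ ranges over $m\times k$ matrices, $k\le m$, with linearly independent columns in $\mathcal C$.*

This combines the two main results of that paper. The left side is at most $C\ln^{5/2}(2m)$ times the vector balancing constant, which in turn is at most $C\ln(2m)$ times the supremum.

**Fact B.2** ([Sch14, MP00]). *Every convex body $\mathcal Q\subset\mathbb R^k$ has an interior point $q$, its Santaló point, such that the polar body $(\mathcal Q-q)^\circ$ has centroid $0$. Every convex body $\mathcal R\subset\mathbb R^k$ with centroid $0$ satisfies $\operatorname{vol}(\mathcal R)\le2^k\operatorname{vol}(\mathcal R\cap-\mathcal R)$.*

The next lemma is a max-information bound of the kind studied in [RRST16].

**Lemma B.3.** *Let $\omega$ be uniform on $[0,1]^k$. Let $\hat\omega\in\mathbb R^k$ be computed from $\omega$ by a mechanism that is $(1,\delta')$-DP with respect to a change of one coordinate. Then for every measurable $\mathcal R$,*

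$$\Pr[\omega-\hat\omega\in\mathcal R]\le(2e)^k\operatorname{vol}(\mathcal R)+2k\delta'.$$

*Proof.* Let $\nu_j$ be the law of $(\hat\omega,\omega_1,\dots,\omega_j)$, and let $\nu_j'=\nu_{j-1}\otimes\mathrm{Unif}[0,1]$. Feeding the mechanism an independent copy of $\omega_j$ turns $\nu_j$ into $\nu_j'$, so these laws are $(1,\delta')$-close.

Let $E_j$ be the positive set in a Hahn decomposition of $\nu_j-2e\nu_j'$. Then $\nu_j(E_j)\le e\nu_j'(E_j)+\delta'\le\nu_j(E_j)/2+\delta'$, so $\nu_j(E_j)\le2\delta'$. Off $E_j$ we have $\nu_j\le2e\nu_j'$ as measures.

By induction, on the set of points that avoid all of $E_1,\dots,E_k$,

$$\nu_k\le(2e)^k\,\nu_0\otimes\mathrm{Unif}[0,1]^k.$$

Under the product measure, the event $\omega-\hat\omega\in\mathcal R$ has probability at most $\operatorname{vol}(\mathcal R)$. □

**Step 1: Choose the utilities.** Fix a witness $U$ with columns $U_1,\dots,U_k$. Choose $p_0\in\mathcal P$ such that $U^\top p_0$ is the Santaló point of $U^\top\mathcal P$. Let

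$$\phi(y)=h(Uy)-\langle p_0,Uy\rangle\ge0,\qquad\mathcal R=\{y:\phi(y)\le1\}=(U^\top\mathcal P-U^\top p_0)^\circ.$$

Since $\mathcal R\cap-\mathcal R\subseteq2Q_U$, Fact B.2 gives

$$\operatorname{vol}(\mathcal R)\le4^k\operatorname{vol}(Q_U). \tag{9}$$

Every agent will have $\mathcal X_i\subseteq\mathcal K$, $a_i(x_i)=x_i$ and $u_i(x_i)=\langle p_0,x_i\rangle$.

**Step 2: Construct the hard instances.** Write $U_j=e_j^+-e_j^-$ with $e_j^\pm\in\mathcal K$, and let $N=\lfloor1/\varepsilon\rfloor$. For a secret $\omega\in[0,1]^k$ and each $j\le k$, create

- $N$ *holders*, whose only option is $e_j^-+\omega_jU_j$;
- $N$ *observers*, whose options are $e_j^+-tU_j$ for $t\in[0,1]$.

Each of the other $n-2kN$ agents has a single fixed option $e_0\in\mathcal K$. The supply is

$$B=N\sum_j(e_j^++e_j^-)+(n-2kN)e_0\in n\mathcal K,$$

which does not depend on $\omega$.

For an allocation $x$, let $\hat\omega_j$ be the average of $t$ over the observers of type $j$. Then $a(x)-B=NU(\omega-\hat\omega)$, and

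$$\mathsf W(x)=\langle p_0,B\rangle-N\phi(\omega-\hat\omega).$$

The value $\langle p_0,B\rangle=\mathsf D(p_0)$ is attained at $\hat\omega=\omega$, so it equals $\mathsf W^*$. Replacing lotteries by their means leaves $\mathsf W$ unchanged, so the argument covers lotteries too.

**Step 3: Apply privacy.** Changing $\omega_j$ changes $N$ holders, and $\hat\omega$ depends only on the observers' outputs. By group privacy, $\hat\omega$ is $(1,\delta')$-DP with $\delta'=e\delta/\varepsilon$. The assumption on $\delta$ gives $2k\delta'\le1/4$.

Let $r>0$ bound the loss on all these instances, and draw $\omega$ uniformly. By Markov's inequality, $\omega-\hat\omega\in(2r/N)\mathcal R$ with probability at least $1/2$. Lemma B.3 gives $(4er/N)^k\operatorname{vol}(\mathcal R)\ge1/4$. With (9) and $N\ge1/(2\varepsilon)$,

$$r\ge\frac{N\,\mathrm{val}(U)}{64e}\ge\frac{\mathrm{val}(U)}{350\,\varepsilon}.$$

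**Step 4: Choose the witness.** Apply Fact B.1 with $\mathcal C=\mathcal K-\mathcal K$ and $\|y\|_*=h(y)+h(-y)$. Its left side equals $2\Gamma$. Hence some witness has $\mathrm{val}(U)\ge c\,\Gamma/\ln^{7/2}(2m)$, which proves the lower bound. The upper bound is Theorem 3.1, since $\delta\le1/m$. □

### B.2 Proof of Corollary 4.2

Choose coordinates with $w\le2\Gamma$, and round the lotteries by Theorem 3.3 with budget $(\kappa\varepsilon,\delta)$. Privacy follows from Lemma 2.2. As in (3), and since $\delta\le1/m$, the loss increases by at most $C\Gamma\sqrt{\ln(1/\delta)/(\kappa\varepsilon)}$. Theorem 4.1 gives $\Gamma\le C\varepsilon r\ln^{7/2}(2m)$. □

### B.3 Proof of Theorem 4.3

**(a)** We use the standard binomial estimate: for an absolute constant $C_0\ge1$, a sum of $k$ independent uniform signs is at least $t$ with probability at least $e^{-C_0t^2/k}$, whenever $\sqrt k\le t\le k$.

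Let $L=\ln(1/\delta)$, $k=\lfloor L/(8\varepsilon)\rfloor$ and $t^2=kL/(16C_0)$. If $\delta_0$ is small enough, then $\sqrt k\le t\le k$.

Run the algorithm on the all-ones input, and pick an independent uniform set $G$ of $k$ agents. As $n\to\infty$, we have $|Z|\le\sqrt n$ with probability $1-o(1)$. Given such an output, the signs in $G$ are within $o(1)$ in total variation of independent uniform signs. Their sum can oppose $Z$ in either direction, so

$$\Pr\Big[\Big|\sum_{i\notin G}s_i\Big|\ge t\Big]\ge e^{-L/16}-o(1).$$

If the bits in $G$ are set to zero instead, then $\sum_{i\notin G}s_i$ is the error itself. The same event then has probability at most $2e^{-t^2/(2\tau^2)}$. Apply group privacy for each $G$ and let $n\to\infty$:

$$e^{-L/16}\le e^{L/8}\big(2e^{-t^2/(2\tau^2)}+k\delta\big).$$

Since $\delta\le\varepsilon^2$, we have $k\delta\le Le^{-L/2}$. For large $L$ this forces $t^2/(2\tau^2)\le L$. Hence $\tau^2\ge k/(32C_0)\ge cL/\varepsilon$.

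**(b)** Let $\chi_i$ be the sign that agent $i$ would compute from the message and her coins if her bit were $1$. The vector $\chi$ is $(\varepsilon,\delta)$-DP, and $Z=\sum_iv_i\chi_i$. Draw the bits uniformly at random, and put $b_i=(2v_i-1)\chi_i$.

Changing one bit changes the law of $\chi$ by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. So every function $f(\chi,v_{-i})$ with values in $[-1,1]$ satisfies

$$|\mathbb E[b_if]|\le2\varepsilon. \tag{10}$$

Let $X=\sum_i\chi_i$, so that $\sum_ib_i=2Z-X$. Taking $f=\operatorname{sgn}X$ in (10) and summing over $i$ gives $\mathbb E|X|\le2\mathbb E|Z|+2\varepsilon n$. Hence

$$\mathbb E\Big|\sum_ib_i\Big|\le4\,\mathbb E|Z|+2\varepsilon n .$$

For an integer $j$, take $f=\operatorname{sgn}(2Z-b_i-2j)$. This is allowed in (10), because $2Z-b_i=\chi_i+2\sum_{l\ne i}v_l\chi_l$. With $\operatorname{sgn}0=0$, we have $b_if=b_i\operatorname{sgn}(Z-j)-\mathbb 1\{Z=j\}$. Averaging (10) over $i$,

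$$\Pr[Z=j]\le2\varepsilon+\frac1n\,\mathbb E\Big|\sum_ib_i\Big|\le4\varepsilon+\frac{4\,\mathbb E|Z|}{n}.$$

If $\mathbb E|Z|>1/\varepsilon$, we are done. Otherwise every value of $Z$ has probability at most $8\varepsilon$. For $t=1/(48\varepsilon)\ge1$, this gives $\Pr[|Z|\le t]\le8\varepsilon(2t+1)\le1/2$. Thus $\mathbb E|Z|\ge1/(96\varepsilon)$ on average over the inputs, and hence for some input. □
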